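# Shapley Influence Attribution with Small Total Error in Nearly Linear Time, for Complete and Fixed-Horizon Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a campaign runs on a social network, its budget must be divided among seed users whose audiences overlap. Shen, Gilad and Roy proposed to divide it by Shapley values under the independent cascade model, and proved that these values are #P-hard to compute beyond one step. Their estimators can need quadratic time even to allocate half of the budget correctly. We show that nearly linear time suffices. For any directed network with $n$ nodes and $m$ edges, and any seed set, we estimate all Shapley values so that, with high probability, the errors sum to at most an $\varepsilon$ fraction of the expected spread. The running time is $\tilde O((n+m)/\varepsilon^2)$ when the cascade runs to completion, and also when it stops after any fixed number $K$ of steps. In the second case the exponent of the logarithmic factor is $O(K)$. The first result rests on a sharp second-moment inequality for directed percolation. The second rests on an exact way to simulate a time-bounded cascade conditioned to avoid a random set.

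## 1 Introduction

A campaign on a social platform starts from a set of paid users, called *seeds*, and spreads along the links of the network. Two seeds with the same followers are worth less together than apart, so they cannot be priced separately. Shen, Gilad and Roy [18] formalized this as *ex-ante influence attribution*. Each seed $t$ in a given set $T$ is credited with its Shapley value $\mathrm{Shap}(t)$, in the game whose value $U(S)$ is the expected number of non-seeds activated by $S\subseteq T$.

They gave an exact algorithm for one-step cascades, proved #P-hardness for two or more steps, and designed two sampling estimators that perform well in experiments. In the worst case, however, one sample can traverse the whole network and give credit to a single seed. Both estimators then take quadratic time (Example 1). This leaves a basic question: **can all seeds be priced for roughly the cost of simulating one cascade?**

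**Error measure.** The Shapley values sum to $U(T)$. We ask for estimates with

$$\sum_{t\in T}\bigl|\widehat{\mathrm{Shap}}(t)-\mathrm{Shap}(t)\bigr|\le\varepsilon\,U(T).\tag{1}$$

Payments proportional to such estimates misallocate an $O(\varepsilon)$ fraction of the budget, however many seeds there are. The average error per seed is at most $\varepsilon U(T)/|T|$.

**Termination models.** As in [18], a cascade either runs until it dies out (*Complete* termination) or stops after $K$ rounds (*$K$-steps* termination).

**Our contributions.** Table 1 lists the bounds. They hold for arbitrary directed graphs, edge probabilities and seed sets.

- For Complete termination, we achieve (1) in nearly linear time **(Section 4)**.
- We prove a sharp inequality for the influence that the seeds retain after a random cascade is deleted from the network. It shows that $\tilde O(\varepsilon^{-2})$ such *pilot* cascades capture the overlap among all seeds **(Theorem 2)**.
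- For $K$-steps termination, we achieve (1) in nearly linear time for every fixed $K$. For fixed $\varepsilon$, the time is $N^{1+o(1)}$ whenever $K=o(\log N/\log\log N)$ **(Section 5)**.

**Table 1.** Time to achieve (1) with constant probability. Here $N=n+m$ and $L=\log_2(N/\varepsilon)$.

| Termination | Estimators of [18], worst case | This paper |
|---|---|---|
| Complete | $\Omega(N^2)$ | $N\varepsilon^{-2}L^{O(1)}$ (Theorem 1) |
| $K$-steps | $\Omega(N^2)$ for $K\ge4$ | $N\varepsilon^{-2}(KL)^{O(K)}$ (Theorem 3) |

## 2 Related Work

**Shapley values for influence.** The closest work is [18]. Its reverse-reachable (RR) set estimator adapts the algorithm of Chen and Teng [5] for Shapley centrality. Both time bounds multiply the network size by the ratio of an average single-node influence to a Shapley value, and this ratio can be of order $n$. We use the credit-splitting identity from these papers and Owen's integral formula [14]. Požar [15] obtains all marginal gains at once from analytical approximations of the cascade, without a worst-case accuracy guarantee.

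**Influence maximization and estimation.** Building on RR sets [4], Seddighin [17] and Zhang [20] gave nearly linear algorithms for choosing seeds. These do not value each member of a given seed set. Nguyen et al. [13] estimate the spread of one set by simulation. Feng, Fu and Guo [7] approximate a directed connection probability in time $\tilde O(nm/\varepsilon^2)$ by restarting searches from saved states. We need a faster subroutine, but only for probabilities that are at least inverse polynomial. We build it from the RESTART splitting method [6, 19], and as in [7] we learn large probabilities before small ones.

**Percolation and simulation.** Theorem 2 uses the conditional correlation inequality of van den Berg, Häggström and Kahn [2]. Lemma 5 is a directed analogue, with a logarithmic loss, of an inequality conjectured by Kozma and Nitzan [12] and recently proved for undirected graphs (see [3, 8]). Lemma 2 is an intertwining argument in the spirit of Rogers and Pitman [16]. The mixed differences in Section 5 follow the idea of multi-index Monte Carlo [9].

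## 3 Preliminaries

### 3.1 Network and Independent Cascade Model

A network is a directed multigraph $G=(V,E)$ in which each edge $e$ is *live* independently with probability $p_e$. Let $n=|V|$, $m=|E|$, $N=n+m$ and $k=|T|$. As in [18], we delete all edges that enter seeds.

Write $A\to v$ if a live path leads from $A$ to $v$. Under $K$-steps termination the path must have at most $K$ edges. In auxiliary networks the arrow never carries a length bound. By the live-edge description of cascades [11], $U(S)=\sum_{v\notin T}\Pr[S\to v]$.

We take $\varepsilon\le1/10$ and $\delta\le1/2$. The notation $\tilde O$ hides powers of $L=\log_2(N/\varepsilon)$, and $\|Y\|_2=(\mathbb E Y^2)^{1/2}$. Arithmetic, exponentials, logarithms and uniform draws have unit cost.

### 3.2 Shapley Values as Integrals of Marginal Gains

Let $j_v$ be the number of seeds $t$ with $t\to v$. In a random order each of them comes first with probability $1/j_v$, so [5, 18]

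$$\mathrm{Shap}(t)=\sum_{v\notin T}\mathbb E\bigl[\mathbf 1\{t\to v\}/j_v\bigr].$$

In particular, $U(\{t\})/k\le\mathrm{Shap}(t)\le U(\{t\})$. Let $X_\lambda$ contain each seed independently with probability $1-e^{-\lambda}$, and put

$$g_t(\lambda)=\sum_{v\notin T}\Pr[t\to v,\ X_\lambda\not\to v]=\sum_{v\notin T}\mathbb E\bigl[\mathbf 1\{t\to v\}e^{-\lambda j_v}\bigr].\tag{2}$$

Then $\mathrm{Shap}(t)=\int_0^\infty g_t(\lambda)\,d\lambda$.

**Example 1.** Join each of $k$ seeds to a node $a$ with probability $1/k$. With probability 1, join $a$ to $k$ middle nodes, these to a node $b$, and $b$ to $k$ leaves. Take $K\ge4$ or Complete termination. All Shapley values are equal. A live-edge sample or an RR set costs $\Theta(k)$ expected time and credits at most one seed in expectation. After $r$ samples, the expected total error is at least $(1-r/k)U(T)$. Total error $U(T)/2$ therefore costs $\Omega(N^2)$ time.

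### 3.3 Two Tools

Put $\xi=(\varepsilon/N)^4$. Let $\gamma$ be the largest power of two that is at most $\xi/N^2$, and let $\zeta=\gamma^2$. An input is *normalized* if $U(T)\ge\varepsilon/4$ and every $p_e$ is a multiple of $\gamma$.

**Definition 1.** A *marginal estimator with overhead* $\Gamma\ge1$ takes $\lambda\ge0$ and returns random numbers $(Y_t)_{t\in T}$ with

$$|\mathbb EY_t-g_t(\lambda)|\le\xi,\qquad \|Y_t\|_2\le\Gamma\,(b_t(\lambda)+\xi).$$

The $b_t$ must be deterministic, nonnegative, nonincreasing functions with $\sum_tb_t(\lambda)\le\min\{k,1/\lambda\}\,U(T)$. The algorithm need not know them.

**Lemma 1.** *Suppose that normalized inputs have a marginal estimator with overhead $\Gamma$ and expected time at most $\mathcal T$, where $\mathcal T\ge N$. Then on every input, (1) can be achieved with probability $1-\delta$ in time $\tilde O(\Gamma^2\mathcal T\varepsilon^{-2}\log(1/\delta))$. If also $b_t(\lambda)^2\le U(\{t\})g_t(\lambda)$, then on the same event every seed with $\mathrm{Shap}(t)\ge1/N$ has error at most $\varepsilon\sqrt{U(\{t\})\,\mathrm{Shap}(t)}$.*

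For a network with a root $o$, write $\pi(y)=\Pr[o\to y]$. A *level function* $h$ maps nodes to $\{0,\dots,\log_2(1/\zeta)\}$. It is *$z$-valid* if, for all $y$,

$$(\pi(y)+z)/8\le2^{-h(y)}\le8(\pi(y)+z).$$

For such a function,

$$h(y)\le i\ \text{ and }\ 2^{-i}\ge16z\quad\Longrightarrow\quad\pi(y)\ge2^{-i}/16.\tag{3}$$

**Proposition 1.** *Consider a rooted network of size $M\le N^{O(1)}$ whose probabilities are multiples of $\gamma$. In expected time $\tilde O(M)$ one can compute:*

1. *a level function that is $\zeta$-valid with probability at least $1-\zeta^2$;*
2. *unbiased estimates $\hat\pi(y)$ of all $\pi(y)$, with $\|\hat\pi(y)\|_2\le\tilde O(1)(\pi(y)+\zeta)$.*

Both proofs are in Appendix A.

## 4 Complete Termination: Nearly Linear Time

**Theorem 1.** *Under Complete termination, estimates satisfying (1) with probability at least $1-\delta$ can be computed in time $\tilde O(N\varepsilon^{-2}\log(1/\delta))$. On the same event, every seed with $\mathrm{Shap}(t)\ge1/N$ has error at most $\varepsilon\sqrt{U(\{t\})\,\mathrm{Shap}(t)}$.*

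Such a seed thus has relative error $O(\varepsilon)$ if its Shapley value is a constant fraction of its standalone influence.

**Pilot cascades.** Run one cascade from $X_\lambda$, and let $D$ be its final active set, including $X_\lambda$. Let $Z_t$ be the expected number of non-seeds that $t$ activates in $G-D$, with $Z_t=0$ if $t\in D$.

The event $D=A$ depends only on $X_\lambda$ and on edges with tails in $A$. On this event, every live path to a node outside $A$ avoids $A$. Hence

$$\mathbb EZ_t=g_t(\lambda).\tag{4}$$

**Few pilots suffice.** A single $Z_t$ can have large relative variance, because the pilot may almost always block $t$. The next theorem shows that such seeds contribute little in total.

**Theorem 2.** *Let $S$ be a set of nodes in a directed network, and let $\lambda>0$. Let $D$ be the set reached from $X_\lambda$, and put $q=\Pr[D\cap S=\emptyset]$. Define $z_t(A)=\Pr[t\to S\text{ in }G-A]$ if $A\cap(S\cup\{t\})=\emptyset$, and $z_t(A)=0$ otherwise. Then*

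$$\lambda\sum_{t\in T}\|z_t(D)\|_2\ \le\ \sqrt q\,\ln(1/q)\ \le\ 1-q.$$

*The first inequality is an equality when no edge enters $S$.*

With means in place of $L^2$ norms, the bound $1-q$ is elementary. The theorem says that second moments cost nothing more. Its proof, in Appendix B, removes one edge entering $S$ at a time.

**Proof of Theorem 1.** Put $b_t(\lambda)=\|Z_t\|_2$. The set $D$ grows with $\lambda$ under the natural coupling, so $b_t$ is nonincreasing. Since $Z_t\le U(\{t\})$, we have $\sum_tb_t\le kU(T)$ and $b_t^2\le U(\{t\})g_t$. The triangle inequality and Theorem 2 with $S=\{v\}$ give

$$\lambda\sum_tb_t(\lambda)\le\sum_{v\notin T}\Pr[X_\lambda\to v]\le U(T).$$

The marginal estimator has three steps.

1. Sample the pilot $D$.
2. Reverse the edges of $G-D$. Add a root with an edge of probability $\gamma$ to each remaining non-seed.
3. Apply Proposition 1. Return $Y_t=\hat\pi(t)/\gamma$, or $Y_t=0$ if $t\in D$.

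Given $D$, we have $\pi(t)=\mathbb E[1-(1-\gamma)^C]$, where $C$ counts the non-seeds reached from $t$ in $G-D$. Thus $Z_t-\gamma n^2\le\pi(t)/\gamma\le Z_t$. By (4), Definition 1 holds with overhead $\tilde O(1)$ and expected time $\tilde O(N)$. Apply Lemma 1. ∎

Attach a private seed to every node by an edge of probability 1. Theorem 1 then estimates all Shapley centralities [5] of the independent cascade model, with average absolute error $\varepsilon$, in the same time.

## 5 $K$-steps Termination: Nearly Linear Time for Fixed $K$

**Theorem 3.** *Under $K$-steps termination with $1\le K\le n$, estimates satisfying (1) with probability at least $1-\delta$ can be computed in time $N\varepsilon^{-2}(KL)^{O(K)}\log(1/\delta)$.*

Deleting the pilot is now incorrect, since a node that the pilot reaches late can still carry an earlier cascade from $t$. Conditioning on the pilot's activation times is correct, but it reveals rare live edges and can make the variance large. We instead use these times as temporary shields. The three lemmas below are proved in Appendix C.

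**Reverse network.** Obtain $H$ by reversing $G$ and adding a root $o$ with an edge of probability $\gamma$ to each non-seed. Put $d=K+1$, and let $R$ be the set of nodes within live distance $d$ of $o$. Separating the cases of one and of several live root edges gives

$$\bigl|\gamma^{-1}\Pr[t\in R,\ R\cap X_\lambda=\emptyset]-g_t(\lambda)\bigr|\le\gamma n^2\le\xi.\tag{5}$$

A union bound gives $\Pr[R\cap T\ne\emptyset]\le\gamma U(T)$.

**Shielded cascades.** The pilot is now a sample of $X_\lambda$ and of the live edges of $H$. Let $D_\tau$ be the set of nodes with a pilot path of length at most $d-\tau$ to $X_\lambda$. Thus $D_0\supseteq\dots\supseteq D_d=X_\lambda$.

The *shielded cascade* is empty if $o\in D_0$. Otherwise $I_0=\{o\}$, and at each step $\tau=1,\dots,d$ we toss fresh coins for the edges leaving $I_{\tau-1}$. The layer $I_\tau$ consists of the heads of the live ones that lie outside $D_\tau\cup I_0\cup\dots\cup I_{\tau-1}$.

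**Lemma 2.** *Averaged over the pilot, the shielded cascade contains $t$ with probability exactly $\Pr[t\in R,\ R\cap X_\lambda=\emptyset]$.*

**A deterministic envelope.** The shielded cascade is not monotone: a node reached earlier may waste its attempts on shielded neighbors. We compare it with reachability in a layered network $H^\times$, whose nodes are the pairs $(u,\tau)$ with $0\le\tau\le d$.

- Each edge $e=(u,w)$ of $H$ gives independent edges from $(u,\tau-1)$ to $(w,\tau)$ of probability $p_e$.
- *Waiting edges* of probability 1 lead from $(u,\tau-1)$ to $(u,\tau)$.

Obtain $H_D$ by deleting every $(u,\tau)$ with $u\in D_\tau$. Let $\pi_D(u,\tau)$ be the probability that $(o,0)\to(u,\tau)$ in $H_D$.

**Lemma 3.** *There are functions $b_t$ as in Definition 1 such that, with probability at least $1-\zeta^2$ over the pilot, $\pi_D(t,d)\le(KL)^{O(K)}\gamma\,b_t(\lambda)$ for all seeds $t$.*

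**Estimation by mixed differences.** Compute a level function $h$ for $H_D$ by Proposition 1. For $1\le a\le d$ and $c=(c_1,\dots,c_a)$, the *$c$-cascade* is the shielded cascade with one more rule: $w$ may join $I_\tau$ only if $h(w,\tau)\ge c_\tau$. A large cutoff admits only unlikely nodes, so many copies can be simulated cheaply.

For each $a$ and each vector of levels $j=(j_1,\dots,j_a)$, build a tree of *particles*. Put $j_0=0$. Layer $\tau$ has particles $0,\dots,2^{j_\tau}-1$, and particle $i$ has parent $i\bmod2^{j_{\tau-1}}$. Each particle has its own coins for step $\tau$.

The lineage of a particle $i$ in layer $a$ supplies coins for all $a$ steps. With these coins, define

$$F_t(i)=\sum_{s\in\{0,1\}^a}(-1)^{|s|}\,\mathbf 1\{t\in I_a\text{ in the }(j+s)\text{-cascade}\},\qquad W_t^{a,j}=2^{-j_a}\sum_iF_t(i).$$

Let $W_t=\sum_{a,j}W_t^{a,j}$, and let $W_t=0$ if $o\in D_0$.

**Lemma 4.** *Given the pilot, $\mathbb EW_t$ is the probability that the shielded cascade contains $t$, and $\|W_t\|_2\le L^{O(K)}(\pi_D(t,d)+\zeta)$. All the $W_t$ can be computed in expected time $NL^{O(K)}$.*

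**Proof of Theorem 3.** Return $Y_t=W_t/\gamma$. Lemmas 2 and 4 and equation (5) give $|\mathbb EY_t-g_t(\lambda)|\le\xi$. Lemmas 3 and 4 give $\|Y_t\|_2\le(KL)^{O(K)}(b_t(\lambda)+\zeta/\gamma)$, and $\zeta/\gamma\le\xi$. Apply Lemma 1. ∎

## 6 Conclusion

Under the independent cascade model, all but an $\varepsilon$ fraction of the Shapley allocation can be found in nearly linear time, both for Complete termination and for every fixed horizon. We have not optimized the logarithmic factors or run experiments.

Our results stop short in two places. We do not obtain a nearly linear bound that is uniform in $K$. We also do not obtain relative error in nearly linear time for highly redundant seeds. To see the difficulty, take a network with terminals $a$ and $b$, where $b$ has no outgoing edges. Join $k-1$ seeds to $a$ and one seed $t$ to $b$, all with probability 1. Then $\mathrm{Shap}(t)=q+(1-q)/k$ with $q=\Pr[a\not\to b]$. Relative error for $t$ would thus estimate two-terminal unreliability down to $1/k$.

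## A Details From Section 3

### A.1 Proof of Lemma 1

It suffices to prove both guarantees with $O(\varepsilon)$ in place of $\varepsilon$.

**Normalization.** Let $w$ be the total probability of the edges leaving $T$. If $w=0$, all values are zero.

Suppose $0<w<\varepsilon$. Let $\sigma_e$ be the expected spread when $e$ is the only live edge leaving $T$. Put $A_t=\sum_{e\text{ leaving }t}p_e\sigma_e$. Then

$$(1-w)A_t\le\mathrm{Shap}(t)\le U(\{t\})\le A_t.$$

So multiplying these probabilities by $\varepsilon/w$ multiplies every $\mathrm{Shap}(t)$ and $U(\{t\})$ by $(1\pm2\varepsilon)\varepsilon/w$. We do this, and divide the output by $\varepsilon/w$.

Now $U(T)\ge1-e^{-\varepsilon}\ge\varepsilon/2$. Round all probabilities down to multiples of $\gamma$. The live graph changes with probability at most $m\gamma$, so each Shapley value and each $U(S)$ changes by at most $nm\gamma\le\xi$. The input is now normalized.

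**Sampling.** Put $\lambda_{-1}=0$ and $\lambda_i=2^i/k$. Let $I=O(L)$ be the least index with $\lambda_I\ge\ln(1/\varepsilon)$, so $\lambda_I\le2/\varepsilon$. Let $\Delta_i=\lambda_i-\lambda_{i-1}$.

A *sweep* does the following for $i=0,\dots,I$. It draws $\lambda$ uniformly from $[\lambda_{i-1},\lambda_i]$, calls the estimator, and adds $\Delta_iY_t$ to the total of each seed $t$.

By (2), the bias of this total is at most $\varepsilon\,\mathrm{Shap}(t)+\lambda_I\xi$. Its $L^2$ norm is at most $\Gamma(\beta_t+\lambda_I\xi)$, where $\beta_t=\sum_i\Delta_ib_t(\lambda_{i-1})$. Since $\Delta_0=1/k$ and $\Delta_i=\lambda_{i-1}$ for $i\ge1$, we have $\sum_t\beta_t\le(I+1)U(T)$.

Average $\lceil16\Gamma^2(I+1)^2/\varepsilon^2\rceil$ sweeps. By Chebyshev's inequality, each fixed seed has error at most

$$\varepsilon\,\mathrm{Shap}(t)+\varepsilon\beta_t/(I+1)+2\lambda_I\xi\tag{6}$$

with probability at least $15/16$. Abort and return zeros if the time exceeds 16 times its expected bound. Repeat $O(\log(k/\delta))$ times and take coordinatewise medians. With probability $1-\delta$, (6) then holds for all seeds, and its sum is $O(\varepsilon)U(T)$.

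**Individual seeds.** Since $\lambda^2e^{-\lambda j}\le1/j$ for $j\ge1$, we have $\lambda^2g_t(\lambda)\le\mathrm{Shap}(t)$. Also $\Delta_0^2\,g_t(0)\le U(\{t\})/k\le\mathrm{Shap}(t)$. Under the extra hypothesis, each term of $\beta_t$ is therefore at most $\sqrt{U(\{t\})\mathrm{Shap}(t)}$. The additive errors are $O(\xi/\varepsilon)$, which is $O(\varepsilon)\mathrm{Shap}(t)$ when $\mathrm{Shap}(t)\ge1/N$. ∎

### A.2 Proof of Proposition 1

We first make all probabilities $1/2$ or $1$. An edge with $0<p<1/2$ is a fair edge in series with an edge of probability $2p$. An edge with $1/2\le p<1$ is a fair edge in parallel with one of probability $2p-1$. Recursing multiplies the size by $O(L)$. Let $M$ now denote the new size, and let $\zeta\le z\le1$.

**Lemma 5.** *Put $\ell=\ln(eM/z)$. If $\pi(a)\ge q>0$ for all $a\in A$, then $\Pr[A\to y]\le3\sqrt{2\ell}\,\pi(y)/q+z$.*

*Proof.* Explore backwards from $S=\{y\}$. Repeatedly reveal an edge entering $S$, and add its tail to $S$ if it is live. Let $Q$ and $Q^a$ be the martingales given by the conditional probabilities of $o\to y$ and of $o\to\{y,a\}$.

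Consider a fair edge with tail $u$. Let $f(B)$ be the probability that $o\to B$ using the other unrevealed edges. The increments of $Q$ and $Q^a$ are $\pm\Delta$ and $\pm\Delta^a$, where

$$2\Delta=f(S\cup\{u\})-f(S),\qquad2\Delta^a=f(S\cup\{u,a\})-f(S\cup\{a\}).$$

The function $f$ is a coverage function, hence submodular, so $0\le\Delta^a\le\Delta$.

Put $c=q/\sqrt{2\ell}<1$. We may assume $\pi(y)\le c$. Stop when $Q>c$ or when the exploration ends, and let $\Sigma$ be the sum of the $\Delta^2$ until then. One step at most doubles $Q$, so $\mathbb E\Sigma\le\mathbb EQ_{\rm stop}^2\le2c\,\pi(y)$. By Markov's inequality,

$$\Pr[Q_{\rm stop}>c]+\Pr[\Sigma>c^2]\le3\pi(y)/c.$$

Outside these two events, the exploration has ended with $o\not\to y$. If $a\to y$, then also $o\not\to a$, so $Q^a$ has fallen from at least $q$ to $0$. Since $\cosh x\le e^{x^2/2}$, the process $\exp(\beta(Q^a_0-Q^a)-\frac{\beta^2}2\sum\Delta^2)$ is a supermartingale. Taking $\beta=q/c^2$ shows that such a fall with $\Sigma\le c^2$ has probability at most $e^{-q^2/(2c^2)}\le z/M$. Sum over $a\in A$. ∎

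**The plain search.** Keep one stack for each level. Initially $o$ is marked and lies on stack $h(o)$. The *height* of a state is the index of its highest nonempty stack, or $-1$ if all are empty. A step pops that stack.

- If the item is a node, push its outgoing edges on the same stack.
- If the item is an edge, toss a fresh coin. If the edge is live and its head $w$ is unmarked, mark $w$ and push it on stack $h(w)$.

This search pops $y$ with probability $\pi(y)$.

**The splitting search.** The procedure $\mathrm{Explore}(i)$ repeats the following while the height is at least $i$.

- If the height equals $i$, make one step.
- Otherwise run $\mathrm{Explore}(i+1)$ and undo its changes to the state. Then run $\mathrm{Explore}(i+1)$ again and keep its changes.

Run $\mathrm{Explore}(0)$. Let $\hat\pi(y)$ be $2^{-h(y)}$ times the number of pops of $y$, including those undone.

**Lemma 6.** *For every level function, $\mathbb E\hat\pi(y)=\pi(y)$, $\mathbb E\hat\pi(y)^2\le7$, and the expected time is $\tilde O(M/\zeta)$. If $h$ is $z$-valid, then $\mathbb E\hat\pi(y)^2=O(L^{3/2})(\pi(y)+z)^2$ and the expected time is $\tilde O(M)$.*

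*Proof.* Fix $y$. If $h$ is valid, call a state *$i$-admissible* when its height is at most $i+7$, and put $\mu_i=\Pr[\{a:h(a)\le i+7\}\to y]$. For the general bounds, call every state admissible and put $\mu_i=1$.

From an $i$-admissible state, the plain search pops $y$ with probability at most $\mu_i$. Indeed, it needs a live path of untossed edges to $y$ from a pending node, or from the tail of a pending edge.

For valid $h$, we have $h(o)\le3$. Along an edge $\pi$ falls by at most a factor of two, so the level rises by at most 7. Hence, if $\mathrm{Explore}(i)$ starts in an $i$-admissible state, all its direct subcalls also start in $i$-admissible states.

For $i\le h(y)$, let $f_i(x)$ be the probability that the plain search from state $x$ pops $y$ before its height falls below $i$. Let $W_i$ be $2^{i-h(y)}$ times the number of pops of $y$ in a call $\mathrm{Explore}(i)$ from $x$. We show by downward induction that, for $i$-admissible $x$,

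$$\mathbb EW_i=f_i(x),\qquad\mathbb EW_i^2\le w_if_i(x),$$

where $w_{h(y)}=1$ and $w_i=w_{i+1}/2+3\mu_i$.

The steps that a call keeps form a plain search. For $i=h(y)$, the variable $W_i$ is the indicator that this search pops $y$, which gives the base case.

For $i<h(y)$, write $W_i=\sum_rV_r$, where $V_r$ averages the two values of $W_{i+1}$ in the $r$-th pair of subcalls. Given the past, these two values are independent and start from the same state $x_r$. So $V_r$ has conditional mean $f_{i+1}(x_r)$ and conditional second moment at most

$$\tfrac12w_{i+1}f_{i+1}(x_r)+\tfrac12f_{i+1}(x_r)^2\le\tfrac12(w_{i+1}+\mu_i)f_{i+1}(x_r).$$

The plain search can pop $y$ only at a height above $i$, so $\mathbb E\sum_rf_{i+1}(x_r)=f_i(x)$. This proves the formula for the mean.

After the $r$-th pair, the rest of the call is a new call from a state of height at most $i$. Its conditional mean is therefore at most $\mu_i$. The cross terms in $\mathbb EW_i^2$ thus total at most $2\mu_if_i(x)$, which completes the induction. We obtain

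$$\mathbb E\hat\pi(y)^2\le\pi(y)\Bigl(2^{-h(y)}+3\sum_{i<h(y)}2^{-i}\mu_i\Bigr)\le7.$$

For valid $h$, we have $2^{-i}\mu_i=O(\sqrt L)(\pi(y)+z)$. This follows from (3) and Lemma 5 when $2^{-i-7}\ge16z$, and is immediate otherwise. Summing over the $O(L)$ levels gives the second-moment bound.

Finally, $y$ is popped $2^{h(y)}\pi(y)$ times in expectation. This is at most 8 for valid $h$, and at most $1/\zeta$ always. Each pop of $y$ leads to one pop of each outgoing edge, in the same call. Every call contains a pop, and the recursion depth is $O(L)$. With a log of changes, undoing a step costs no more than making it. The time bounds follow. ∎

**Learning the levels.** The function $h\equiv0$ is 1-valid. Suppose $h$ is $z$-valid, where $z>\zeta$ is a power of two. By Lemma 6, medians of means of $\tilde O(1)$ runs give numbers $\tilde\pi(y)\ge0$ with

$$|\tilde\pi(y)-\pi(y)|\le(\pi(y)+z)/2\quad\text{for all }y,$$

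except with probability $\zeta^3$. Set $h'(y)=\max\{0,\lceil-\log_2(\tilde\pi(y)+z)\rceil\}$. This is always a level function. On the good event, $2^{-h'(y)}/(\pi(y)+z/2)\in[1/6,3]$, so $h'$ is $(z/2)$-valid.

After $\log_2(1/\zeta)$ stages, run the splitting search once more and output its estimates. The probability that any stage fails is at most $\zeta^2$. By the general bounds in Lemma 6, failures add at most $7\zeta^2$ to each second moment and $\tilde O(M\zeta)$ to the expected time. This proves Proposition 1. ∎

## B Details From Section 4

We use two classical facts.

- *Harris's inequality* [10]: two increasing functions of independent bits are nonnegatively correlated.
- *The four functions theorem* [1]: if nonnegative functions on the subsets of a finite set satisfy $f_1(I)f_2(J)\le f_3(I\cap J)f_4(I\cup J)$ for all $I,J$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

Write $\mathcal A(S)$ for the event $D\cap S=\emptyset$. The next lemma and its method of proof come from [2].

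**Lemma 7.** *For every nonnegative increasing function $g$ and all node sets $A,B$,*

$$\mathbb E[g(D);\mathcal A(A)]\,\Pr[\mathcal A(B)]\le\mathbb E[g(D);\mathcal A(A\cap B)]\,\Pr[\mathcal A(A\cup B)].$$

*Proof.* Use induction on the number of nodes. If $A\cap B=\emptyset$, apply Harris's inequality twice.

Otherwise take $w\in A\cap B$. Let $I$ be the set of other nodes with a live edge to $w$. Its law $\nu$ is a product measure, so $\nu(I)\nu(J)=\nu(I\cap J)\nu(I\cup J)$.

For $S\ni w$, the event $\mathcal A(S)$ holds exactly when $w\notin X_\lambda$ and the cascade in $G-w$ avoids $(S\setminus\{w\})\cup I$. The two cascades then coincide. So each of the four factors equals $\Pr[w\notin X_\lambda]$ times a $\nu$-average of the corresponding factor in $G-w$.

Apply the induction hypothesis to $(A\setminus\{w\})\cup I$ and $(B\setminus\{w\})\cup J$. Their intersection contains $((A\cap B)\setminus\{w\})\cup(I\cap J)$. This verifies the hypothesis of the four functions theorem. ∎

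**Proof of Theorem 2.** With $q=e^{-2x}$, the second inequality reads $x\le\sinh x$.

For the first, note that $q>0$ and that both sides are continuous in the edge probabilities. So we may assume all $p_e<1$. Replacing edges by parallel edges, we may further assume all $p_e\le1/2$. We use induction on the number of edges, for all $S$ at once.

*Base case.* If no edge enters $S$, then $z_t(D)=\mathbf 1\{t\in S\}\mathbf 1_{\mathcal A(S)}$ and $q=e^{-\lambda|S\cap T|}$. Equality holds.

*Step 1: a recurrence.* Otherwise take an edge $e$ of probability $p$ from a node $u\notin S$ into $S$. Let $D'$ be the cascade in $G-e$. Use index 0 for the instance $(G-e,S)$ and index 1 for $(G-e,S\cup\{u\})$. Put $y=\sqrt{q_1/q_0}\in(0,1]$. Then

$$q=(1-p)q_0+pq_1=q_0(1-p+py^2).$$

Fix $t$, and let $B,B_0,B_1$ be its norms in the three instances. Write $z^0,z^1$ for the two new functions evaluated at $D'$.

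- If $u\notin D'$, then $z_t(D)=(1-p)z^0+pz^1$.
- If $u\in D'$, then $z^1=0$. In this case $z_t(D)=z^0$ when $e$ is dead, and $z_t(D)=0$ when $e$ is live.

Expanding the square gives

$$B^2=(1-p)B_0^2+pB_1^2-p(1-p)\,\bigl\|(z^1-z^0)\mathbf 1\{u\notin D'\}\bigr\|_2^2.\tag{7}$$

*Step 2: $B_1\ge yB_0$.* The function $(z^0)^2$ is decreasing in $D'$, and $z^1\ge z^0$ on $\mathcal A(S\cup\{u\})$. Apply Lemma 7 to $g=1-(z^0)^2$ and the sets $S\cup\{u\}$ and $S$. This gives

$$B_1^2\ge\mathbb E[(z^0)^2;\mathcal A(S\cup\{u\})]\ge(q_1/q_0)B_0^2.$$

*Step 3: a linear bound.* Define

$$c(w)=\frac{\sqrt{1-p+pw^2}}{1-p+pw}.$$

The derivative of $\ln c$ has the sign of $p(1-p)(w-1)$. So $c$ is nonincreasing on $[0,1]$, and $c(1)=1$. We claim that

$$B\le c(y)\bigl((1-p)B_0+pB_1\bigr).\tag{8}$$

If $B_1\ge B_0$, the norm in (7) is at least $B_1-B_0$, so $B\le(1-p)B_0+pB_1$. Otherwise $B_1=wB_0$ with $y\le w<1$, by Step 2. Dropping the last term of (7) gives $B\le c(w)((1-p)B_0+pB_1)$, and $c(w)\le c(y)$.

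*Step 4: summing over seeds.* The factor $c(y)$ does not depend on $t$. Write $y=e^{-x}$ and $s(r)=pe^{-r}/(1-p+pe^{-r})$. By (8) and the induction hypothesis,

$$\lambda\sum_t\|z_t(D)\|_2\le c(y)\sqrt{q_0}\Bigl[(1-p)\ln\tfrac1{q_0}+py\bigl(\ln\tfrac1{q_0}+2x\bigr)\Bigr]=\sqrt q\,\Bigl[\ln\tfrac1{q_0}+2x\,s(x)\Bigr].$$

For $r\ge0$ we have $s\le p\le1/2$, so $s''=s(1-s)(1-2s)\ge0$. By convexity,

$$2x\,s(x)\le\int_0^{2x}s(r)\,dr=-\ln(1-p+py^2)=\ln(q_0/q).$$

This completes the induction. ∎

## C Details From Section 5

### C.1 Proof of Lemma 2

Let $J_0,J_1,\dots$ be the breadth-first layers from $o$ in the pilot's own live graph. Let $\mathcal E$ be the event $o\notin D_0$. It says that $J_0,\dots,J_d$ avoid $X_\lambda$. We show by induction on $\tau$ that

$$(J_0,\dots,J_\tau;\,D_\tau,\dots,D_d)\quad\text{and}\quad(I_0,\dots,I_\tau;\,D_\tau,\dots,D_d)$$

have the same law restricted to $\mathcal E$. The case $\tau=0$ is trivial, and the case $\tau=d$ gives the lemma.

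The event $\mathcal E$ holds exactly when $J_0\cup\dots\cup J_\tau$ misses $D_\tau$. Indeed, a node in both gives a path of length at most $d$ from $o$ to $X_\lambda$. Conversely, a shortest such path either ends within $\tau$ steps or has a node in $J_\tau\cap D_\tau$. So the first tuple determines whether $\mathcal E$ holds.

Let $\tau<d$, and condition on a value of the first tuple for which $\mathcal E$ holds. This conditioning depends only on $X_\lambda$, on edges with tails in $J_0\cup\dots\cup J_{\tau-1}$, and on edges with heads in $D_{\tau+1}$.

The edges from $J_\tau$ into $D_{\tau+1}$ are dead, because $J_\tau$ misses $D_\tau$. All other edges leaving $J_\tau$ keep their independent original laws. Thus $J_{\tau+1}$ arises from the first tuple by the same random rule that produces $I_{\tau+1}$ from the second. Append the new layer and discard $D_\tau$. ∎

### C.2 Proof of Lemma 3

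Choose an integer $\rho=O(L)$ with $(n+1)(d+1)(3/4)^\rho\le\zeta^2$. Obtain the *thinned network* from $H^\times$ by dividing the probabilities of all non-waiting edges by $\rho d$. Its *sinks* are the nodes $(t,d)$ with $t\in X_{\lambda/\rho}$. Let $\hat D$ be the set of nodes that reach a sink.

Call a node *heavy* if it lies in $\hat D$ with probability more than $1/4$. Let $\bar\pi_t(\lambda)$ be the probability that $(o,0)\to(t,d)$ in $H^\times$ with all heavy nodes deleted. This quantity is deterministic and nonincreasing in $\lambda$.

**The pilot shields all heavy nodes.** Take $\rho$ independent samples of the thinned network and its sinks. An edge $e$ of $H$ is live in some layer of some sample with probability at most $p_e$, independently over $e$. The union of the $\rho$ seed sets has the law of $X_\lambda$. So the pilot can be coupled to contain all these edges and seeds.

If $(u,\tau)\in\hat D$ in one of the samples, then $u\in D_\tau$. By a union bound, $H_D$ has no heavy node with probability at least $1-\zeta^2$. On that event, $\pi_D(t,d)\le\bar\pi_t(\lambda)$ for all $t$.

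**The envelope has small mass.** Suppose a sample of $H^\times$ has a live path from $(o,0)$ to $(t,d)$ with no heavy node, and fix one such path. It survives the thinning with probability at least $(\rho d)^{-d}$. By Harris's inequality, its $d+1$ nodes avoid an independent copy of $\hat D$ with probability at least $(3/4)^{d+1}$.

The event $\hat D=A$ depends only on the sinks and on edges with heads in $A$. If $(o,0)\notin A$, every live path from $(o,0)$ avoids $A$. So, as in (4), the probability of a thinned path to $(t,d)$ that avoids an independent $\hat D$ equals

$$\Pr[(o,0)\to(t,d),\ (o,0)\notin\hat D]=\mathbb E\bigl[\mathbf 1\{(o,0)\to(t,d)\}\,e^{-\lambda J/\rho}\bigr].$$

Here $J$ counts the seeds $t'$ with $(o,0)\to(t',d)$ in the thinned network.

The sum of this expression over $t$ is

$$\mathbb E[Je^{-\lambda J/\rho}]\le\min\{k,\rho/\lambda\}\Pr[J\ge1].$$

The coupling above gives $\Pr[J\ge1]\le\Pr[R\cap T\ne\emptyset]\le\gamma U(T)$. Therefore

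$$\sum_t\bar\pi_t(\lambda)\le(2\rho d)^{d+1}\min\{k,1/\lambda\}\,\gamma U(T).$$

Take $b_t=\bar\pi_t/(\gamma(2\rho d)^{d+1})$. ∎

### C.3 Proof of Lemma 4

Fix a pilot with $o\notin D_0$, and write $\pi=\pi_D$.

**Mean.** Let $P(c)$ be the probability that $t\in I_a$ in the $c$-cascade. It is zero if some coordinate of $c$ exceeds the top level. The coins along a lineage are independent, so $\mathbb EW_t^{a,j}=\sum_s(-1)^{|s|}P(j+s)$. The sum over $j$ telescopes in each coordinate, leaving $P(0)$. Summing over $a$ proves the first claim, for every level function.

For the next three steps, suppose that $h$ is $\zeta$-valid, and fix $a$ and $j$.

**When a mixed difference is nonzero.** View the coins of a lineage as a sample of $H_D$. We claim that $F_t(i)\ne0$ implies two things:

1. $(o,0)\to(t,a)$.
2. For every $1\le\tau\le a$, some node $(w,\tau)$ of level exactly $j_\tau$ reaches $(t,a)$.

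The first is immediate. For the second, pair the vectors $s$ that differ only in coordinate $\tau$. For some pair, the two cascades disagree on whether $t\in I_a$.

Call $(w,\sigma)$ a *disagreement* if $w\in I_\sigma$ in exactly one of these two cascades. There is none before layer $\tau$, and those in layer $\tau$ have level $j_\tau$.

Consider a disagreement $(w,\sigma)$ with $\sigma>\tau$. Say $u$ activates $w$ at step $\sigma$ in the first cascade. Then either $(u,\sigma-1)$ is a disagreement, or $w$ joined the second cascade at an earlier step $\sigma'$. In the latter case $(w,\sigma')$ is a disagreement. Waiting edges join it to $(w,\sigma)$ inside $H_D$, because the shields shrink with time. Tracing back from $(t,a)$ proves the claim.

Let $E_\tau$ be the event in item 2, and let $E_0$ be the event in item 1. The event $E_\tau$ depends only on the coins of steps after $\tau$. Moreover,

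$$2^{-j_\tau}\Pr[E_\tau]\le16(\pi(t,a)+\zeta).\tag{9}$$

This is clear if $\tau=0$ or $2^{-j_\tau}<16\zeta$. Otherwise condition on the later coins and choose a node that witnesses $E_\tau$. By (3), the earlier coins connect the root to it with probability at least $2^{-j_\tau}/16$. This proves (9).

**Second moment.** Choose two particles $i,i'$ of layer $a$ independently and uniformly. Then $\mathbb E(W_t^{a,j})^2=\mathbb E[F_t(i)F_t(i')]$.

Fix $\tau\in\{0,\dots,a\}$, and let $\sigma\in\{\tau,\dots,a\}$ minimize $j_\sigma$. The ancestor of $i$ in layer $\tau$ is $i\bmod2^{j_\sigma}$. So the last common ancestor of $i$ and $i'$ lies in layer $\tau$ with probability at most $2^{-j_\sigma}$.

For such a pair, a nonzero product requires $E_0$ for $i$ and $E_\sigma$ for $i'$. These events use disjoint sets of coins. Since $|F_t|\le2^a$, summing over $\tau$ and using (9) gives

$$\mathbb E(W_t^{a,j})^2\le16(a+1)4^a\,\pi(t,a)\,(\pi(t,a)+\zeta).$$

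Waiting edges give $\pi(t,a)\le\pi(t,d)$. There are $L^{O(K)}$ pairs $(a,j)$, so the triangle inequality gives the stated bound on $\|W_t\|_2$.

**Running time.** In each layer, store only the pairs (particle, node) for which the node lies in $I_\tau$ for some $s$, together with the set of these $s$. A node $u$ can be stored in layer $\tau$ only if $h(u,\tau)\ge j_\tau$. Its expected number of stored copies is then at most $2^{j_\tau}\pi(u,\tau)\le8$.

For each stored pair, scan the edges $e=(u,w)$ with $w\notin D_{\tau+1}$ and $h(w,\tau+1)\ge j_{\tau+1}$. The children of the particle form an arithmetic progression. Geometric skips list the children in which $e$ is live, in time proportional to one plus their number. Over all stored copies of $u$, the expected number listed is at most

$$2^{j_{\tau+1}}\pi(u,\tau)\,p_e\le2^{j_{\tau+1}}\pi(w,\tau+1)\le8.$$

For each listed child and each $s$, at most $d$ dictionary lookups along the lineage decide whether $w$ is new. One pair $(a,j)$ therefore takes expected time $2^{O(K)}\tilde O(N)$, and all pairs together take $NL^{O(K)}$.

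**Invalid levels.** The level function is invalid with probability at most $\zeta^2$. We always have $|W_t^{a,j}|\le2^a$, and the counts above hold with $1/\zeta$ in place of 8. This case adds at most $L^{O(K)}\zeta$ to the norm and $NL^{O(K)}\zeta$ to the expected time. ∎
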